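# How Many Tests Does It Take to Learn a Sparse Causal Process Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of oracle tests of process independence needed for complete causal inference in the framework of Meek (2014), allowing feedback and latent processes. Suppose that n processes are observed and that each can be separated from all but d of the others. For fixed d ≥ 11 and large n, the worst-case number of tests is $2^{(1-\Theta(1/d))n}$. The lower bound holds for randomized algorithms that decide a single causal relationship promised to be identifiable. The upper bound uses two rounds of tests. Without feedback among the observed processes, $O(n^{2d+4})$ tests suffice.

## 1 Introduction

Temporal order helps causal discovery because it tells us in which direction a dependence runs. Meek (2014) develops this idea using an asymmetric criterion, δ\*separation, and an oracle for process independence statements. His Causal Analysis (CA) algorithm recovers direct causes when there are no latent common causes, and he gives sufficient conditions for inferring a cause when there are. His stated goal is a method that is both sound and complete. The aim of this paper is to determine how many tests completeness costs.

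Testing everything takes about $n^22^n$ tests for n observed processes. One expects sparsity to help, since for acyclic atemporal models of degree d the FCI+ algorithm is complete with $O(n^{2d+4})$ tests, even with latent variables (Claassen, Mooij and Heskes 2013). We measure sparsity in the corresponding way. A graph has degree at most d if, for each observed b, at most d other observed vertices are b-unblockable in Meek's sense.

We show that sparsity helps very little. For $n\ge d\ge 11$, the optimal worst-case number of tests lies between

$$2^{(1-8/d)n-d}\qquad\text{and}\qquad 4n^2\,2^{\left(1-\frac{1}{40(d+1)}\right)n}.$$

The lower bound applies to one question, whether a given process z is a cause of a given process w, on graphs for which the oracle determines the answer. On these graphs the tests with an empty conditioning set already leave each process at most d candidate parents besides itself. Thus the CA algorithm finishes quickly, but any complete extension of it must search almost exhaustively. The closest earlier hardness result is the coNP-completeness of Markov equivalence (Mogensen 2023). Our lower bound needs no complexity assumption and holds with unlimited computation.

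Section 2 collects facts about separation. Section 3.1 proves the lower bound. Section 3.2 locates a statement on which two inequivalent graphs must differ, and we use it for the upper bound in Section 3.3 and for graphs without feedback in Section 3.4. Section 4 realizes the hard graphs by statistical processes. Section 5 covers related work and open questions.

## 2 Graphical Separation

Let $\mathcal G=\langle\mathcal L,\mathcal E\rangle$ be a finite directed graph, with cycles and self-edges allowed. The n vertices in $\mathcal O\subseteq\mathcal L$ are observed and the others are latent. A path may repeat vertices and edges, and it records the edge used at each step. Only its interior vertices count as colliders or non-colliders. We write $W+x$ for $W\cup\{x\}$ and $W-x$ for $W\setminus\{x\}$. A subscript names the graph when necessary.

A vertex x is a *cause* of y if there is a directed path from x to y. It is a *direct cause* if some such path has only latent interior vertices. We write $an(X)$ for the set of observed ancestors of $X\subseteq\mathcal O$, including X itself, and call X *ancestral* if $an(X)=X$.

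We recall Meek's criterion. Let $\mathcal G^B$ be $\mathcal G$ without the edges that leave members of B, except that self-edges are kept. For $A\cap C=\emptyset$, the statement $\delta(A,C,B)$ holds if $\mathcal G^B$ has no non-trivial path from A to B on which every collider is an ancestor of C and no non-collider is in C. Two graphs with the same observed vertices are *equivalent* if they agree on all such statements over $\mathcal O$.

For distinct $a,b\in W\subseteq\mathcal O$, we write $I(a,b\mid W)$ for the *elementary statement* $\delta(a,W\setminus\{a,b\},b)$. The vertex a is *b-blockable* if $I(a,b\mid W)$ holds for some W, and *b-unblockable* otherwise.

For $C\subseteq\mathcal O$ and $x\in\mathcal O$, let $P_C(x)$ be the set of $v\in\mathcal L\setminus C$ having a directed path to x, possibly trivial, on which only the last vertex may be in C. We write $x\sim_C y$, and call this a *link*, if $P_C(x)\cap P_C(y)\neq\emptyset$. For $a\in\mathcal O\setminus C$, let $R(a,C)$ be the set of $y\in\mathcal O$ for which there is a *chain*

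$$a=x_0\sim_C x_1\sim_C\cdots\sim_C x_\ell=y,\qquad \ell\ge1,\quad x_1,\dots,x_{\ell-1}\in C.$$

A path from $a\notin C$ to $b\in C$ is *C-open* if its last edge points into b, its colliders are in C, and its non-colliders are not.

The next three lemmas are versions of standard facts; compare Mogensen and Hansen (2020, Proposition 3.3) and Meek (2014, Lemma 6).

**Lemma 1.**

(a) *For $a\notin C$ and $b\in C$, there is a C-open path from a to b if and only if $b\in R(a,C)$.*

(b) *For $a\notin B\cup C$, $\delta(a,C,B)$ holds if and only if $B\cap R(a,B\cup C)=\emptyset$. In particular, $I(a,b\mid W)$ holds if and only if $b\notin R(a,W-a)$.*

(c) *For $b\in B\setminus C$, $\delta(b,C,B)$ holds if and only if every parent of b is in $(B\cup C)-b$.*

*Proof.* (a) Splitting a C-open path at its colliders gives pieces of the form $x\leftarrow\cdots\leftarrow v\to\cdots\to y$, which are links. Conversely, concatenate the paths that witness the links.

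(b) Given a chain for $B\cup C$ ending in B, stop it at its first member of B. The resulting path lies in $\mathcal G^B$ and is connecting. Conversely, take a connecting path in $\mathcal G^B$. At each collider outside C, insert an excursion down a directed path to its first member of C and back. Then stop at the first member of B. The result is $(B\cup C)$-open.

(c) A self-edge at b is connecting, as is $b\leftarrow v\to b$ for a parent $v\notin B\cup C$. If neither exists, every non-trivial path from b to B in $\mathcal G^B$ has a non-collider in C as its second vertex. ∎

The statement $\delta(A,C,B)$ is the conjunction of the statements $\delta(a,C,B)$ for $a\in A$. By Lemma 1, the equivalence class is therefore determined by the elementary statements together with the $n^2$ *self-statements* $\delta(b,\mathcal O\setminus\{b,v\},b)$, where $b,v\in\mathcal O$.

**Lemma 2.**

(a) *If $C\subseteq C'$ and $x\sim_{C'}y$, then $x\sim_C y$.*

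(b) *If a sequence of links for C leads from $a\notin C$ to $b\in C$ through vertices of $an(C+a)$, then $b\in R(a,C)$.*

(c) *If $I(a,b\mid W)$ and $W\subseteq W'\subseteq an(W)$, then $I(a,b\mid W')$.*

(d) *If $I(a,b\mid W)$ and Y is an ancestral set containing a and b, then $I(a,b\mid W\cap Y)$.*

*Proof.* Part (a) holds because $P_{C'}(x)\subseteq P_C(x)$.

For (b), let $x\notin C+a$ be in the sequence. Follow a directed path from x to its first vertex y in $C+a$. Then $P_C(x)\subseteq P_C(y)$, so we may replace x by y. After all such replacements, discard everything before the last occurrence of a.

Part (c) follows from (a) and (b). For (d), every observed vertex on a directed path into Y lies in Y. Hence a chain for $(W\cap Y)-a$ that ends at b is also a chain for $W-a$. ∎

For ancestral W and $b\in W$, let $\Delta_W(b)$ be the connected component of b in W under the relation $\sim_{\mathcal O}$, which is the relation of sharing a latent direct cause. Let $M_W(b)$ consist of $\Delta_W(b)$ and the observed direct causes of its members. Put $M(b)=M_{an(b)}(b)$.

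**Lemma 3.** *Let W be ancestral and let $a,b\in W$ be distinct. If $a\in M_W(b)$, then $\neg I(a,b\mid W)$. Otherwise $I(a,b\mid W')$ holds whenever $M_W(b)+a\subseteq W'\subseteq W$. Consequently, a is b-unblockable if and only if $a\in M_{an(a,b)}(b)$.*

*Proof.* If $a\in M_W(b)$, there is a chain from a to b through $\Delta_W(b)$.

Otherwise put $C=W'-a$. Suppose that v witnesses $x\sim_C y$, where $x\in W'$ and $y\in\Delta_W(b)$. The path from v to y has no observed vertex before its end, since the last such vertex would lie in $M_W(b)\subseteq C$. So v is latent. The first observed vertex u on the path from v to x lies in W and satisfies $u\sim_{\mathcal O}y$. Thus $u\in\Delta_W(b)\subseteq C$, which forces $u=x$. A chain ending at b therefore stays in $\Delta_W(b)$ and cannot start at a.

Finally, by Lemma 2(d) and (c), a is b-blockable exactly when $I(a,b\mid an(a,b))$ holds. ∎

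The next lemma is our main rule for inferring causes. Its hypotheses involve only elementary statements about subsets of $C+a$.

**Lemma 4.** *Let $a\notin C$, $x\in C$ and $U=C\setminus R(a,C)$. Suppose that some member of $U-x$ lies in $R(a,C-x)$. If $x\notin U$, then x is a cause of a member of U. If $x\in U$, then x is a cause of a member of $(C\setminus U)+a$.*

*Proof.* The chain for $C-x$ contains a link $p\sim_{C-x}q$ with $p\in(C\setminus U)+a$, $q\in U$ and $p,q\ne x$. Let it be witnessed by directed paths from v to p and to q.

Suppose that $x\notin U$ and the path to q avoids x. Then $v\in P_C(q)$ and $v\in P_C(p)\cup P_C(x)$. This gives $q\in R(a,C)$, a contradiction.

Suppose that $x\in U$ and the path to p avoids x. Then $v\in P_C(p)$ and $v\in P_C(q)\cup P_C(x)$. This puts q or x in $R(a,C)$, again a contradiction. ∎

## 3 The Cost of Learning a Causal Process

We adopt Meek's Causal Factorization and Causal Dependence Assumptions. Under them, a *test* submits sets $A,C,B\subseteq\mathcal O$ to the process independence oracle and learns whether $\delta(A,C,B)$ holds. We count tests only, and make no claims about running time.

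Let $\mathfrak G(n,d)$ be the class of graphs with observed set $\mathcal O$ in which, for every observed b, at most d other observed vertices are b-unblockable. The number of latent vertices is unrestricted. By Lemma 3, $|M(b)|\le d+1$ in these graphs.

An algorithm is *complete* for a class if it determines the equivalence class of every graph in the class. A causal relationship is *identified* in $\mathcal G$ if it has the same truth value in all graphs equivalent to $\mathcal G$.

### 3.1 Deciding one causal relationship

**Theorem 1 (Lower Bound).** *Let $k,m\ge2$ and $n\ge m(k+2)+1$. There are observed vertices z, w and a family of graphs in $\mathfrak G(n,3k+5)$ with the following properties.*

(a) *In each graph, every observed vertex shares an ancestor with at most $3k+5$ other observed vertices.*

(b) *In each graph, it is identified whether z is a cause of w.*

(c) *Any randomized adaptive algorithm that decides this with probability at least 2/3 on every graph in the family makes at least $(2^k-1)^m/9$ tests in the worst case.*

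*In particular, for $n\ge d\ge11$, deciding one identified causal relationship in $\mathfrak G(n,d)$ requires at least $2^{(1-8/d)n-d}$ tests.*

The graphs are combination locks. The observed vertices are a root r and blocks $F_i=\{t_i,w_i\}\cup Z_i$ for $1\le i\le m$, where $|Z_i|=k$. Let F be the union of the blocks. Any remaining observed vertices are padding and are adjacent to no other vertex.

The latent vertices are $\eta_1,\dots,\eta_m$ and the *ports* $\tau_i,\omega_i,\zeta_i$ for $0\le i\le m$. They are distinct except that $\tau_m=\omega_m$. The ports of block i are those with index $i-1$ or i.

A *secret* is a sequence $S=(S_1,\dots,S_m)$ of non-empty sets $S_i\subseteq Z_i$. The graph $\mathcal G_S$ has a self-edge at every vertex, the edge $\tau_0\to r$, and the following edges for each block i:

- $\tau_{i-1},\tau_i\to t_i$, $\;\omega_{i-1},\omega_i\to w_i$, and $\zeta_{i-1},\zeta_i\to z$ for all $z\in Z_i$;
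- $t_i\to w_i$, $\;w_i\to t_i$, and $t_i,w_i\to z$ for all $z\in Z_i$;
- $z\to w_i$ for $z\in S_i$;
- $\eta_i\to w_i$, and $\eta_i\to z$ for $z\in Z_i\setminus S_i$.

The *key* is $K_S=\bigcup_i(\{t_i,w_i\}\cup S_i)$.

The ports form three tracks. Given the key, dependence on r travels out along the τ-track and returns along the ω-track, but never enters the ζ-track. A wrong choice within any single $Z_i$ lets it into the entire ζ-track. The blocks cannot be probed one at a time, because the return trip begins only after all of them have been crossed. The next lemma makes this precise.

**Lemma 5.** *There are sets $R^*(a,C)$, independent of S, such that $R(a,C)=R^*(a,C)$ in $\mathcal G_S$ unless $a=r$ and $C\cap F=K_S$. Moreover,*

$$K_S\setminus R(r,K_S)=S_1\cup\dots\cup S_m,$$

*whereas $F\subseteq R(r,C)$ if C contains every $t_i$ and $w_i$ and $C\cap F\ne K_S$.*

*Proof.* Call the members of $C+a$ *active*. For each active x, join all members of $P_C(x)$ to one another, and let Λ be the resulting connected component of a. Then $y\in R(a,C)$ exactly when $P_C(y)$ meets Λ.

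For $x\in F_i$, the set $P_C(x)$ contains only members of $F_i+\eta_i$ and ports of block i. It always contains the two ports that are parents of x. Also $\{\tau_0\}\subseteq P_C(r)\subseteq\{r,\tau_0\}$. Thus blocks interact only through ports. Each block has one of three types, and its type does not depend on S.

*Idle blocks* have no active vertex. They join nothing. Since $S_i\neq\emptyset$, every port of the block has a directed path through $F_i$ to every $y\in F_i$. Hence $P_C(y)$ contains all ports of the block.

*Leaking blocks* have an active vertex, and some $u\in\{t_i,w_i\}$ is outside C. Then $u\in P_C(x)$ for all $x\in F_i$. Every port lies in $P_C(x)$ for some active $x\in F_i$, as we see by stopping a directed path at its first active vertex. So the block joins all its ports.

*Sealed blocks* have $t_i,w_i\in C$. Here

$$P_C(t_i)=\{\tau_{i-1},\tau_i\},\qquad P_C(w_i)=\{\omega_{i-1},\omega_i,\eta_i\}\cup\bigcup_{s\in S_i\setminus C}P_C(s).$$

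For $z\in Z_i$, the set $P_C(z)$ consists of $\zeta_{i-1}$ and $\zeta_i$, together with z if $z\notin C$ and with $\eta_i$ if $z\notin S_i$. The block therefore joins its two τ-ports and its two ω-ports. It also joins its two ζ-ports, through any $s\in S_i$, whether or not $s\in C$. It joins the ω-ports to the ζ-ports unless $C\cap Z_i=S_i$ and $a\notin Z_i$. Apart from the identification $\tau_m=\omega_m$, it makes no other connection between ports.

We now list the ports in Λ. If a is padding, there are none.

Suppose that $a\in F_j$, and let $p,\dots,q$ be the maximal run of non-idle blocks containing j. Block j joins a to both its ω-ports and its ζ-ports. Hence Λ contains $\omega_i$ and $\zeta_i$ for $p-1\le i\le q$. It contains $\tau_i$ for the same indices if the run has a leaking block or $q=m$. It contains no other port.

Suppose that $a=r$, and let $q\ge0$ be largest such that blocks $1,\dots,q$ are non-idle. If one of these leaks, the ports in Λ are all those of index at most q. If all are sealed and $q<m$, they are $\tau_0,\dots,\tau_q$. If all are sealed and $q=m$, then Λ contains every τ-port and ω-port. In that case it contains every ζ-port if $C\cap F\ne K_S$, and none if $C\cap F=K_S$. This proves the last two claims of the lemma.

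Outside the exceptional case, the list does not depend on S. Moreover, each non-idle block has either all or none of its ω-ports and ζ-ports in Λ. It follows that a vertex of a non-idle block is in $R(a,C)$ exactly when its parent ports are in Λ. A vertex of an idle block is in $R(a,C)$ exactly when some port of that block is in Λ. The root is in $R(a,C)$ exactly when $\tau_0\in\Lambda$, and a padding vertex exactly when it equals a. None of these conditions depends on S. ∎

Although the secret is visible through only one conditioning set on F, it has causal consequences that no equivalent graph can avoid.

**Lemma 6.** *Let $\mathcal H$ be any graph equivalent to $\mathcal G_S$, and let $z\in Z_1$. Then z is a cause of $w_1$ in $\mathcal H$ if and only if $z\in S_1$.*

*Proof.* Fix $y\in S_2$. If $z\notin S_1$, Lemma 5 gives $I(r,y\mid K_S+r)$ and $\neg I(r,y\mid K_S+r+z)$. By Lemma 2(c), $z\notin an_{\mathcal H}(K_S+r)$. In particular z is not a cause of $w_1$.

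Now let $z\in S_1$. Neither z nor y is in $R(r,K_S)$, but $y\in R(r,K_S-z)$. By Lemma 4, z is a cause in $\mathcal H$ of r or of some $t_j$ or $w_j$.

Distinct observed vertices u and v share an ancestor exactly when $I(u,v\mid\{u,v\})$ or $I(v,u\mid\{u,v\})$ fails. So this relation is the same in $\mathcal H$ and $\mathcal G_S$. In $\mathcal G_S$, the vertex z shares an ancestor with r and another with $w_2$, while r shares none with any vertex of $F_2\cup\dots\cup F_m$. Therefore, in $\mathcal H$, z is a cause neither of r nor of a vertex in these blocks. It is thus a cause of $t_1$ or of $w_1$.

Finally, by the proof of Lemma 5, $R(r,\{t_1,w_1\})$ contains $t_1$ but not $w_1$, while $w_1\in R(r,\{w_1\})$. By Lemma 4, $t_1$ is a cause of $w_1$ in $\mathcal H$. ∎

**Proof of Theorem 1:** Take the graphs $\mathcal G_S$, a fixed $z\in Z_1$, and $w=w_1$. Write $F_0=\{r\}$ and $F_{m+1}=\emptyset$. A vertex of block $F_i$ shares an ancestor only with observed vertices in $F_{i-1}\cup F_i\cup F_{i+1}$, and r only with those in $F_0\cup F_1$. This gives (a) and membership in $\mathfrak G(n,3k+5)$. Lemma 6 gives (b).

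For (c), draw S uniformly from the $N=(2^k-2)(2^k-1)^{m-1}$ secrets with $S_1\ne\{z\}$. Exactly half of them have $z\in S_1$. A statement with $A\cap B\ne\emptyset$ is always false, because of the self-edges. By Lemmas 1 and 5, every other test receives the answer computed from $R^*$, unless $(B\cup C)\cap F=K_S$. Each test is thus exceptional for at most one secret.

Suppose the algorithm makes at most q tests. Fix its random bits and run it against the non-exceptional answers. For all but at most q secrets, the true run is identical to this one. The success probability is therefore at most $1/2+q/N$. Hence $q\ge N/6\ge(2^k-1)^m/9$.

For the last claim, take $k=\lfloor(d-5)/3\rfloor$ and $m=\lfloor(n-1)/(k+2)\rfloor$. Both are at least 2. We have $m\ge n/(k+2)-1$, $\log_2(2^k-1)\ge k-0.42$ and $k+2\ge(d-1)/3$. So

$$\log_2 q\ \ge\ \Big(1-\frac{7.26}{d-1}\Big)n-k-\log_29\ \ge\ \Big(1-\frac8d\Big)n-d.\qquad∎$$

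**Example 1.** Take $k=2$ and $m=25$. There are 101 observed processes, and each shares an ancestor with at most 11 others. Deciding whether z is a cause of w takes more than $9\cdot10^{10}$ tests. No test with $|B\cup C|<75$ carries any information about the answer.

When the tests are chosen in advance, sparsity gives no exponential saving at all.

**Corollary 1 (One Round).** *For $d\ge17$, a deterministic non-adaptive algorithm that is complete for $\mathfrak G(n,d)$ makes $\Omega(2^n/\sqrt n)$ tests.*

*Proof.* Take $k=4$ and $m=\lfloor(n-1)/6\rfloor\ge2$. Fix two different secrets consisting of singletons. Their graphs are inequivalent by Lemma 5. Relabel both by the same uniformly random permutation of $\mathcal O$.

At most six observed vertices lie outside F. So a test distinguishes the two graphs only if $B\cup C$ is the image of one of at most $2\cdot2^6$ sets, each of size between $3m$ and $n-3m$. This has probability at most $128/\binom n{3m}$. Some test must distinguish the graphs under every relabelling, so there are at least $\binom n{3m}/128$ tests. Since $n/2-3\le3m\le n/2$, the bound follows. ∎

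### 3.2 Where inequivalent graphs differ

Both upper bounds rest on the following lemma. It shows that a difference between two graphs can always be found on an ancestral set with a particular structure.

**Lemma 7.** *Suppose that two graphs disagree on an elementary statement. They can be named $\mathcal G$ and $\mathcal H$ so that there are distinct observed vertices $a=x_0,x_1,\dots,x_\ell=b$ with the following properties. Here $X=\{x_0,\dots,x_\ell\}$, $W=an_{\mathcal G}(X)$, and $\Delta=\Delta_W(b)$ is computed in $\mathcal G$.*

(a) *$I_{\mathcal G}(a,b\mid W)$ holds, but $I_{\mathcal H}(a,b\mid W')$ fails whenever $X\subseteq W'\subseteq W$.*

(b) *For $0<i<\ell$, $I_{\mathcal G}(a,x_i\mid W')$ fails whenever $\{x_0,\dots,x_i\}\subseteq W'\subseteq W$.*

(c) *For $0<i<\ell$, the vertex $x_i$ lies outside Δ and is a direct cause in $\mathcal G$ of some $y_i\in\Delta$. The statement $I_{\mathcal G}(a,y_i\mid W)$ holds, but $I_{\mathcal G}(a,y_i\mid W'-x_i)$ fails whenever $\{x_0,\dots,x_i,y_i\}\subseteq W'\subseteq W$.*

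*Proof.* Consider all a, C, b and π such that π is a C-open path from a to b in one graph and the other graph has no such path. Choose them so that π has as few edges as possible, and let $\mathcal H$ be the graph containing π. Minimality gives the following.

(∗) If $\mathcal H$ has a $C'$-open path from $a'$ to $b'$ that is shorter than π, then $b'\in R_{\mathcal G}(a',C')$.

Minimality also shows that a occurs only once on π, and that the colliders $x_1,\dots,x_{\ell-1}$ of π are distinct from each other and from b. This defines X and W. By Lemma 2(d) we may replace C by $C\cap W$. Then $W=an_{\mathcal G}(C+a)$.

We claim that no non-collider of π lies in W. Otherwise let v be the first one that does, and note that $v\notin C+a$. By (∗), the part of π from v onward gives $b\in R_{\mathcal G}(v,C)$. Let p be the last member of X before v on π. There are three cases.

- The edge before v points into v. Then the part of π up to v is $(C+v)$-open, so $v\in R_{\mathcal G}(a,C+v)$.
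- That edge points away from v, and $p\neq a$. Then π contains a directed path from v to p. Applying (∗) twice gives $p\in R_{\mathcal G}(v,C)$ and $p\in R_{\mathcal G}(a,C)$.
- That edge points away from v, and $p=a$. Then π contains a directed path from v to a, so $a\in R_{\mathcal G}(v,C+a)$.

Links are symmetric. So in each case Lemma 2(a) yields a sequence of links for C in $\mathcal G$ from a to v, and hence on to b, within $C+a+v\subseteq W$. Lemma 2(b) gives $b\in R_{\mathcal G}(a,C)$, a contradiction. This proves the claim.

Part (a) follows from Lemma 2(c) and the claim. Part (b) follows from the claim by applying (∗) to the part of π up to $x_i$.

For (c), the part of π from $x_i$ onward is $(W-x_i)$-open. By (∗) and Lemma 3, $x_i\in M_W(b)$ in $\mathcal G$. We have $a\in M_W(x_i)$ by (b) and $a\notin M_W(b)$ by (a), so $x_i\notin\Delta$. Hence $x_i$ is a direct cause of some $y_i\in\Delta$. Since $M_W(y_i)=M_W(b)$, the statement $I_{\mathcal G}(a,y_i\mid W)$ holds.

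Finally, put $C'=W'-a$. By (b) there is a chain for $C'$ from a to $x_i$, which we may take without repetitions. As $P_{C'}(x_i)\subseteq P_{C'-x_i}(y_i)$, replacing its last vertex by $y_i$ gives a chain for $C'-x_i$. ∎

### 3.3 Improving on exhaustive search

Algorithm 1 first tests all small sets. It then uses the ancestral relationships that these tests force in order to discard most large sets.

```
Input: Observed vertices O, a degree bound d, and an oracle
Output: A graph equivalent to the true graph
Let h = floor( n / (40(d+1)) );
Round 1: test all self-statements and all I(a,b|W) with |W| ≤ n/4;
Let V be the set of graphs of degree at most d that agree with these answers;
For X ⊆ O, let cl(X) be the intersection of an_H(X) over all H in V;
Call W closed if cl(W) = W;
Call W redundant if some J ⊆ W with |J| = h has J ⊆ cl(W \ J);
Round 2: test all I(a,b|W) with W closed and redundant;
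Return any graph in V that agrees with all answers;
```

Algorithm 1: The Two-Round Algorithm

**Theorem 2 (Upper Bound).** *For every $d\ge1$, Algorithm 1 is complete for $\mathfrak G(n,d)$ and makes at most $4n^2\,2^{(1-1/(40(d+1)))n}$ tests.*

The operator cl is monotone and satisfies $X\subseteq cl(X)$. In particular, every superset of a redundant set is redundant.

**Lemma 8.** *At most $2^{n-h}$ sets are both closed and redundant.*

*Proof.* For such a set W, each of the $2^h$ sets X with $W\setminus J\subseteq X\subseteq W$ has $cl(X)=W$. These families are disjoint for different W. ∎

**Lemma 9.** *Let $h\ge1$, $\mathcal G\in V$ and $|X|\le2h+1$. If $Y=an_{\mathcal G}(X)$ has more than $n/4$ elements, then Y is redundant.*

*Proof.* We compute the sets $M(\cdot)$ in $\mathcal G$. Since $n/4\ge10(d+1)h$ and $|X|\le3h$, at least $7(d+1)h$ vertices of Y lie outside $\bigcup_{x\in X}M(x)$. Let v be one of them.

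Choose distinct observed vertices $v=v_0,v_1,\dots,v_q$ with $v_q\in X$, each a direct cause of the next. Let p be the first index with $v\notin M(v_p)$. By Lemma 3, $I_{\mathcal G}(v,v_p\mid M(v_p)+v)$ holds. Choose an inclusion-minimal $T\subseteq M(v_p)+v$ that contains v and $v_p$ and satisfies $I_{\mathcal G}(v,v_p\mid T)$. It must contain some $u=v_i$ with $0<i<p$, since otherwise $v\sim_{T-v}v_p$.

As $|T|\le d+2\le n/4$, every $\mathcal H\in V$ agrees with $\mathcal G$ on the elementary statements about subsets of T. So T is also minimal in $\mathcal H$, and Lemma 2(d) gives $T\subseteq an_{\mathcal H}(v,v_p)$. Hence $u\in cl(\{v,v_p\})$.

By the choice of p we have $v\in M(u)-u$. So each u arises from at most d choices of v. We obtain at least $7h$ distinct vertices $u\in Y$, each in the closure of a pair of other vertices of Y. Fix one such pair for each u.

Mark the vertices of Y independently with probability 1/3. Let J consist of those u that are marked while both members of their pair are not. Then $J\subseteq cl(Y\setminus J)$, and the expected size of J is at least $7h\cdot4/27>h$. Some outcome therefore has $|J|\ge h$, and any h of its elements show that Y is redundant. ∎

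**Proof of Theorem 2:** There are at most $2^{0.82n}$ sets of size at most $n/4$. By Lemma 8 the number of tests is at most $n^2(1+2^{0.82n}+2^{n-h})$, which is within the stated bound.

Suppose that two inequivalent graphs in V agree with all answers. They agree on the self-statements, so Lemma 7 applies, and we use its notation. The statement $I(a,b\mid W)$ cannot have been tested, so $|W|>n/4$. The set W is closed, because $cl(W)\subseteq an_{\mathcal G}(W)=W$. We reach a contradiction by showing that W is redundant.

This is trivial if $h=0$. If $\ell\le h$, it follows from Lemma 9. Otherwise put

$$Y=an_{\mathcal G}(x_0,\dots,x_h,y_1,\dots,y_h)\subseteq W.$$

If $|Y|>n/4$, Lemma 9 shows that Y, and hence W, is redundant.

So assume $|Y|\le n/4$, and put $C=Y-a$ and $J=\{x_1,\dots,x_h\}$. By Lemma 7(b), $J\subseteq R_{\mathcal G}(a,C)$. By Lemmas 7(c) and 2(d), for $1\le i\le h$,

$$y_i\notin R_{\mathcal G}(a,C)\qquad\text{and}\qquad y_i\in R_{\mathcal G}(a,C-x_i).$$

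These facts, and the set $U=C\setminus R(a,C)$, were settled in Round 1. They are therefore the same for all graphs in V. By Lemma 4, in each of these graphs every $x_i\in J$ is a cause of a member of U. Since $U\subseteq Y\setminus J$, we have $J\subseteq cl(Y\setminus J)$. Thus Y, and hence W, is redundant. ∎

### 3.4 Absence of feedback

A graph is *feedback-free* if no two distinct observed vertices are causes of each other. Self-edges and latent common causes are still allowed. The next theorem shows that the feedback in our construction is essential. Its search adapts the hierarchies of separating sets used in FCI+.

**Theorem 3 (No Feedback).** *For $d\ge1$, there is an algorithm that is complete for the feedback-free graphs in $\mathfrak G(n,d)$ and makes $O(n^{2d+4})$ tests.*

The algorithm first tests the self-statements. It then stores sets $T_{ab}$ for ordered pairs $(a,b)$. At any time, let $\overline X$ be the smallest superset of X that includes each stored $T_{uv}$ whenever it contains u and v.

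In one *pass*, the algorithm considers each pair $(a,b)$ without a stored set. It tests $I(a,b\mid\overline X)$ for the sets X of size at most $2d+2$ that contain a and b. When a test succeeds, it repeatedly deletes a vertex other than a and b whose deletion keeps the statement true. When no such vertex remains, it stores the result as $T_{ab}$. The algorithm stops after a pass that stores nothing.

There are at most $n^2$ passes. Each makes at most $n^{2d+2}$ tests apart from deletions, and deletions take at most $n^4$ tests in total.

**Lemma 10.** *On a feedback-free graph in $\mathfrak G(n,d)$, the algorithm stores a set $T_{ab}\subseteq an(a,b)$ whenever a is b-blockable.*

*Proof.* Suppose a stored set $T=T_{ab}$ were not contained in $an(a,b)$. As there is no feedback, some $u\in T\setminus an(a,b)$ would not be a cause of any other member of T. By Lemma 2(d), applied to $an(T-u)$, the vertex u could have been deleted. So every stored set has the stated inclusion.

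Now suppose that a is b-blockable and no $T_{ab}$ is stored at termination. Choose such a pair with $W=an(a,b)$ as small as possible. By Lemma 3, $a\notin M_W(b)$. Put $T=\overline{M(a)\cup M(b)}\subseteq W$ and $C=T-a$. The test $I(a,b\mid T)$ failed in the last pass.

If $a\in an(b)$, then $M_W(b)=M(b)\subseteq T$, and the failure contradicts Lemma 3. So $a\notin an(b)$, and a is not a cause of any other member of W.

Take a chain $a=x_0\sim_C\cdots\sim_Cx_\ell=b$ of distinct vertices. If x and y are consecutive on it, in either order, and $y\ne a$, then no $T_{xy}$ is stored. Indeed, such a set would satisfy $T_{xy}-x\subseteq C$, and the link $x\sim_Cy$ would contradict $I(x,y\mid T_{xy})$.

Consider consecutive vertices $x,y\ne a$. The set $Y=an(x,y)$ omits a, so by minimality x is y-unblockable and y is x-unblockable. One of them, say x, is not a cause of the other. It is then not a cause of any other member of Y, so $x\in M_Y(y)$ forces $x\in\Delta_Y(y)$. It follows that $x_1\in\Delta_W(b)$.

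Consequently $a\notin M_W(x_1)$, so a is $x_1$-blockable. No $T_{ax_1}$ is stored, and minimality gives $an(a,x_1)=W$. As there is no feedback, either $W=an(a)$ or $x_1=b$.

Let v witness $a\sim_Cx_1$, using directed paths without repeated vertices. The path from v to $x_1$ avoids a. The path from v to a has no observed vertex before a, because $M(a)-a\subseteq C$. So v is latent, and the first observed vertex u on the path to $x_1$ satisfies $u\sim_{\mathcal O}a$.

If $W=an(a)$, then $u\in M(a)-a\subseteq C$, so $u=x_1$. If $x_1=b$, then $u=x_1$ because $M(b)\subseteq C$. In both cases $a\in\Delta_W(b)$, a contradiction. ∎

**Proof of Theorem 3:** Suppose two inequivalent feedback-free graphs in $\mathfrak G(n,d)$ give the same answers, and apply Lemma 7. For $0<i<\ell$, the vertex $x_i$ is a cause in $\mathcal G$ of $y_i\in W-x_i$. As there is no feedback, $x_i$ is a cause of another member of X. Iterating, we find that $W=an_{\mathcal G}(a,b)$.

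By Lemma 10 the algorithm stored a set $T=T_{ab}\subseteq W$. If some $x_i$ were missing from T, Lemma 2(c) would give $I_{\mathcal G}(a,b\mid W-x_i)$. But Lemma 7(c) gives a chain for $W-a-x_i$ from a to $y_i$, and it continues through Δ to b. Hence $X\subseteq T$. By Lemma 7(a), $I_{\mathcal H}(a,b\mid T)$ fails. This contradicts the answer that the algorithm received. ∎

## 4 Statistical Processes That Realize the Lower Bound

The lower bound would say little if no process satisfied the two assumptions with respect to $\mathcal G_S$. We verify that dynamic Bayesian networks do, by the usual unrolling argument (compare the time series supplement of Mogensen and Hansen 2020).

Let $\mathcal G$ have a self-edge at every vertex. Form the acyclic graph with an edge $X_u^{t-1}\to X_v^t$ for each edge $u\to v$ and each $t\ge2$. Equip it with a linear Gaussian model whose coefficients and noise variances are drawn independently from distributions with densities, separately for each time.

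For a finite acyclic graph, the linear Gaussian parameters that yield a conditional independence not implied by d-separation have Lebesgue measure zero (Spirtes, Glymour and Scheines 2001, Theorem 3.2). So, almost surely, conditional independence in our process coincides with d-separation at every finite horizon. Fix such parameters, and define R with all vertices treated as observed.

**Lemma 11.** *Let $A\cap D=\emptyset$. Then $X_B^t$ is independent of $X_A^{<t}$ given $X_D^{<t}$ for every t if and only if $B\cap R(a,D)=\emptyset$ for every $a\in A$.*

*Proof.* Two vertices are d-connected exactly when they are joined by a path, with repetitions allowed, whose colliders are conditioned on and whose non-colliders are not.

Take such a path from $X_A^{<t}$ to $X_B^t$ in the graph up to time t. Vertices at time t are unconditioned sinks, so none is interior. Dropping the time indices and splitting at colliders gives a chain for D.

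Conversely, take a chain from $a\in A$ to B and let t be large. For each link, start its witness $v\notin D$ at time 1. Prefix each of its two directed paths with enough self-edges at v that it ends at time $t-1$, or at time t for the final vertex of the chain. Concatenating these paths gives a d-connecting path. ∎

Read process independence $PI(A,C,B)$ in Granger's manner, with the history of the target included, so that $D=(B\cup C)\setminus A$. By Lemmas 1 and 11, $PI(A,C,B)$ holds exactly when $\delta(A,C,B)$ does. (Both fail when A meets B.) Thus each $\mathcal G_S$ is realized by a process satisfying both assumptions. Its coefficients vary with time, and we do not claim stationarity.

One could instead let the user decide whether to condition on the target's history. This does not weaken Theorem 1. By Lemma 5, its proof applies even to an oracle that returns all the sets $R(a,C)$ when given C.

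## 5 Discussion

Meek's sufficient conditions draw causal conclusions from the output of the CA algorithm and a few further tests. Theorem 1 limits how far that approach can be extended. Already at degree 11, any sound method that makes subexponentially many tests must leave some identified causal relationship undecided. Theorem 2 shows that the dependence of the exponent on the degree has the right order, and Theorem 3 shows that the obstruction requires feedback.

The separation criterion derives from Didelez (2008). Mogensen, Malinsky and Hansen (2018) give a complete learning algorithm for the closely related μ-separation, and Mogensen and Hansen (2020) show that each of its equivalence classes has a greatest element. Mogensen (2020) gives inexpensive algorithms that are sound but incomplete.

The work closest to ours is Mogensen (2023), which proves that deciding Markov equivalence of two given graphs is coNP-complete even under sparsity. We borrow from that reduction the device of tying parallel collider paths together with directed cycles. The reduction shows that a distinguishing statement is hard to compute from known graphs, which does not itself bound the number of tests. For that, the graph must be hidden from every test except those containing the key, as in Lemma 5.

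In the atemporal acyclic setting, Zhang, Shiragur and Uhler (2024) and Franquesa Monés, Zhang and Uhler (2026) prove lower bounds using graphs that differ on very few tests. Their bounds are exponential in the size of an undirected clique, a quantity that is bounded when the degree is. Combination locks are a classical source of lower bounds for experiments on automata (Moore 1956). The counting in Lemma 8 is in the spirit of the satisfiability coding lemma of Paturi, Pudlák and Zane (1997).

Several questions remain open.

- Does the saving in the exponent behave as $c/d$ for a single constant c? Our bounds leave a gap between about 1/40 and 8.
- What is the smallest degree at which exponentially many tests are necessary? We have shown that it is at most 11.
- Do the bounds persist for tests that may also condition on future segments, such as those of Kempf, Kilbertus and Manten (2026)? Our lower bound covers neither these tests nor methods that exploit a parametric form.
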